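# Which thresholds localize a discrepancy? Limits of thresholded allocation in computer code validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soleimani, Barbillon, Kamary and Keller (2026) locate the inputs at which a computer code fails by allowing a discrepancy correction only where a Gaussian process exceeds a threshold $s$. We study when the exact posterior of their model does this consistently. We take $n$ equally spaced scalar inputs, a polynomial code with an intercept, and their priors, including the exponential kernel. The true discrepancy is Lipschitz, zero on an initial interval and positive afterwards, and it satisfies an identifiability condition. In this setting, every fixed threshold $s>0$ flags a proportion of the observations tending to one. It also drives the calibrated code to a distance of at least $s-o(1)$ from reality at every input. If the discrepancy leaves zero like a power $\kappa\ge1$, the bounded threshold sequences that work form the window $n^{-1/4}\ll s_n\lesssim n^{-\kappa/(4\kappa+2)}$, whose upper edge we determine up to a constant factor. No bounded deterministic sequence works for all infinitely differentiable discrepancies in this class. A uniform prior on the threshold works for the whole class.

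## 1 Introduction

A computer code is often accurate on one part of its input domain and inaccurate on another, and a validation procedure should be able to tell these parts apart. Kennedy and O'Hagan (2001) model the error of the code by a Gaussian process discrepancy, which is known to be confounded with the calibration parameters (Brynjarsdóttir and O'Hagan, 2014). Damblin et al. (2016) use a Bayes factor to decide whether the discrepancy is needed. Kamary et al. (2019) instead estimate the weight of the pure code in a mixture, following Kamary et al. (2014). Both procedures give one verdict for the whole domain. The frequentist tests of Li, Zhang and Tuo (2026) give local verdicts on subdomains chosen in advance.

Soleimani et al. (2026) obtain a local diagnostic without such a partition. An observation may be allocated to the corrected model only if the discrepancy at its input exceeds a threshold, which they suggest choosing from the scales of the data and the noise. They prove posterior propriety for the unthresholded mixture and support the thresholded rule by experiments. We know of no large-sample theory for this rule.

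Thresholded Gaussian priors have been used elsewhere, for instance in time series by Nakajima and West (2013). Shi and Kang (2015) prove posterior consistency for hard thresholding on finitely many known regions. They assume that the nonzero part of the signal is bounded away from zero and that the threshold lies below this bound. Kang, Reich and Staicu (2018) treat continuous signals by changing to soft thresholding. In both analyses the truth lies in the support of the prior. A discrepancy that grows continuously from zero cannot be represented exactly by a hard-thresholded process. Moreover, calibration gives the posterior a way around this misfit: it can move the code until the discrepancy exceeds the threshold everywhere.

In this paper, we work out the competition between these two explanations of the data in the one-dimensional setting of Section 2. Both have log marginal likelihood ratios of order $\sqrt n$ at the relevant thresholds, so the leading constants must be controlled. This yields a window of consistent thresholds and shows that no bounded deterministic choice is universally consistent. We then prove that a uniform prior on the threshold removes the obstruction. Such priors are used in practice in the three papers just cited; our contribution on this point is the consistency theorem.

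The proofs follow the scheme of tests and evidence lower bounds of Ghosal, Ghosh and van der Vaart (2000). The idea of excluding a well-fitting nonparametric model through its small prior mass appears in Ghosal, Lember and van der Vaart (2008) and Castillo (2008).

Section 2 describes the model, and Section 3 states the results. Section 4 applies them to the ball-drop code, and Section 5 concludes. All proofs are in the appendix.

## 2 Statistical modeling framework

**Thresholded mixture.** Let $x_i=i/n$, and let the code be $g(x)\theta$ with $\theta\in\mathbb R^d$. The thresholded model of Soleimani et al. (2026, Section 3.1) can be written as
$$
y_i=g(x_i)\theta+\zeta_i\,\delta(x_i)+\lambda\xi_i,\qquad \zeta_i=\tau_i\omega_i,\qquad \tau_i=\mathbf 1\{|\delta(x_i)|>s\}.\tag{1}
$$
The variables $\xi_i\sim\mathcal N(0,1)$ and $\omega_i\sim\mathrm{Bernoulli}(1-\alpha)$ are independent of each other and of $\delta$. The choice $s=0$ gives the unthresholded mixture.

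**Prior modeling.** We keep their priors:
$$
\pi(\theta,\lambda^2)\propto(\lambda^2)^{-d/2-1},\qquad \delta\sim\mathcal{GP}\big(0,\ \sigma_\delta^2\exp(-|x-x'|/\gamma)\big),\qquad \sigma_\delta^2=\lambda^2/k.
$$
Here $k\sim\mathcal U(\underline k,1)$ with $\underline k>0$, $\gamma\sim\mathcal U(0.1,1)$ and $\alpha\sim\mathrm{Beta}(a_0,a_0)$.

**Data and identifiability.** Under the true law $P^*$, the $y_i$ are independent $\mathcal N(r(x_i),\lambda^{*2})$, where $r=g\theta^*+\delta^*$ and $\lambda^*>0$. We assume the following.

- **I.** The components of $g$ are linearly independent polynomials whose span contains the constants.
- **II.** The function $\delta^*$ is Lipschitz, zero on $[0,v]$ and positive on $(v,1]$, for some $v\in(0,1)$.
- **III.** For every $\theta\ne\theta^*$, the set $\{x:r(x)=g(x)\theta\}$ has Lebesgue measure zero.

By III, $\theta^*$ is the only parameter for which the code is exact on a set of positive measure. The region $[0,v]$ to be recovered is therefore unambiguous.

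**Local diagnostic.** Observation $i$ is *flagged* if $\zeta_i=1$. Let $\mathrm{FP}$ be the proportion of flagged observations among those with $x_i\le v$. Let $\mathrm{FN}$ be the proportion of unflagged observations among the others.

We write $T_n\rightsquigarrow t$ if $\Pi(|T_n-t|>\varepsilon\mid Y)\to0$ in $P^*$-probability for every $\varepsilon>0$. The posterior *localizes* the discrepancy if $\mathrm{FP}+\mathrm{FN}\rightsquigarrow0$. In terms of the inclusion probabilities $\hat p_i=\Pi(\zeta_i=1\mid Y)$, this means
$$
\frac1n\sum_{i=1}^n\big|\hat p_i-\mathbf 1\{x_i>v\}\big|\longrightarrow0\quad\text{in probability.}
$$

## 3 Choice of the threshold

### 3.1 Deterministic thresholds

Model (1) cannot produce a correction strictly between $0$ and $s$. We measure the resulting misfit by
$$
D(s)=\int_0^1\min\{\delta^*(x),(s-\delta^*(x))_+\}^2\,dx,\qquad D_-(s)=s^2\,\mathrm{Leb}\{s/4\le\delta^*\le3s/4\}.
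$$
All limits of posterior probabilities below are in $P^*$-probability.

**Theorem 1.** *Assume I–III, and let $s_n\ge0$ be a bounded sequence of thresholds. Then $\mathrm{FN}\rightsquigarrow0$ and $\alpha\rightsquigarrow0$. Moreover:*

1. *If $n^{1/4}s_n\to0$, then $\mathrm{FP}\rightsquigarrow1$.*
2. *If $n^{1/4}s_n\to c_*\in(0,\infty)$, then $\Pi(\mathrm{FP}>\eta\mid Y)\to1$ for some $\eta>0$.*
3. *If $n^{1/4}s_n\to\infty$ and $\limsup\sqrt n\,D(s_n)/\lambda^{*2}<v/\sqrt2$, then $\mathrm{FP}\rightsquigarrow0$. In addition, $\Pi(|\theta-\theta^*|>Mn^{-1/4}\mid Y)\to0$ for some $M$.*
4. *There is a constant $C_0$, depending only on $\underline k$, such that $\mathrm{FP}\rightsquigarrow1$ whenever $s_n\to0$ and $\liminf\sqrt n\,D_-(s_n)/\lambda^{*2}>C_0$.*
5. *If $s_n\to s>0$, then $\mathrm{FP}\rightsquigarrow1$ and, for every $\varepsilon>0$,*
$$
\Pi\Big(\min_{0\le x\le1}|r(x)-g(x)\theta|\ge s-\varepsilon\ \Big|\ Y\Big)\to1 .
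$$

The mechanism is as follows. Correcting the code on an interval of length $\ell$ lowers the log marginal likelihood by about $\ell\sqrt{n/8}$. Leaving $[0,v]$ unflagged therefore saves $v\sqrt{n/8}$, but it incurs two losses. The process must stay below the threshold on $[0,v]$, which costs a multiple of $s^{-2}$. The values of $\delta^*$ in $(0,s)$ are also fitted badly, which costs between a multiple of $nD_-(s)$ and a multiple of $nD(s)$. These two losses set the two edges of the window.

**Corollary 1.** *Assume I–III and $\delta^*(x)\sim A_0(x-v)^\kappa$ as $x\downarrow v$, with $A_0>0$ and $\kappa\ge1$. There are constants $0<c_1\le c_2<\infty$ such that, for bounded $s_n\ge0$, the posterior localizes the discrepancy*

- *if $n^{1/4}s_n\to\infty$ and $\limsup n^{\kappa/(4\kappa+2)}s_n<c_1$;*
- *only if $n^{1/4}s_n\to\infty$ and $\limsup n^{\kappa/(4\kappa+2)}s_n\le c_2$.*

The two exponents merge as $\kappa\to\infty$. One might hope that a choice just above the lower edge, such as $n^{-1/4}\log\log n$, is always safe. The next result rules this out, even when the choice uses the true noise level.

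**Theorem 2.** *Fix $g$ satisfying I, together with $\theta^*$, $\lambda^*$ and $v$. For every bounded deterministic sequence $s_n\ge0$, there is a $\delta^*\in C^\infty[0,1]$ satisfying II and III that the posterior does not localize.*

### 3.2 A prior on the threshold

The obstruction disappears when the threshold is estimated with the other parameters.

**Theorem 3.** *Assume I–III. Give $s$ an independent $\mathcal U(0,S)$ prior, for any fixed $S>0$. Then the posterior localizes the discrepancy, and $\Pi(|\theta-\theta^*|>Mn^{-1/4}\mid Y)\to0$ for some $M$.*

## 4 Application to the ball-drop code

The free-fall code of Soleimani et al. (2026) is $h_0-\frac12g_et^2$, where $t=t_0+ax$ with $t_0\ge0$ and $a>0$. Take $\delta^*(x)=A_0(x-v)_+^\kappa$ with $\kappa\ge1$. Conditions I–III hold whether $g_e$ is estimated or fixed at its true value. For III, note that a nonconstant code output is a parabola with vertex at $-t_0/a\ne v$. Corollary 1 gives the following windows.

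| Onset of the discrepancy | Lower edge | Upper edge |
|---|---|---|
| $\kappa=1$ | $n^{-1/4}$ | $n^{-1/6}$ |
| $\kappa=2$ | $n^{-1/4}$ | $n^{-1/5}$ |
| $\kappa=4$ | $n^{-1/4}$ | $n^{-2/9}$ |

For $\kappa=1$ and small $s$, we have $D(s)=s^3/(12A_0)$. The upper condition in Theorem 1(3) then reads $\limsup\sqrt n\,s_n^3<6\sqrt2\,A_0v\lambda^{*2}$. If instead $g_e$ is known and $s$ is held at $0.3$, Theorem 1(5) shows that the posterior error in $h_0$ is asymptotically at least $0.3$.

These statements do not contradict the experiments of Soleimani et al., whose simulations of a local discrepancy use $n=45$ and a discrepancy that starts with a jump. There is also a difference between their model and their sampler. As described, the sampler keeps the unconstrained Gaussian update of $\delta$. Under (1), $\zeta_i=1$ forces $|\delta(x_i)|>s$, and a Gaussian draw violates this constraint with positive probability. That update therefore does not preserve the posterior. Our theorems concern the posterior and make no claim about the stationary law of that sampler.

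## 5 Conclusion

Under I–III, tuning the threshold in advance can improve the local diagnostic only up to a point. A fixed threshold is inconsistent and biases the calibration. A shrinking threshold must lie in a window that depends on the unknown onset of the discrepancy, and no bounded sequence lies in all these windows. A uniform prior on the threshold gives consistency with no other change to the model.

We have not determined the exact constant at the upper edge. When $\delta$ is near the level $s$, the log-likelihood resembles the energy of the random polymer of Bolthausen and den Hollander (1997). This suggests that the constant involves the free energy of that model, but we have not proved it. We also do not claim that the rate $n^{-1/4}$ for $\theta$ is optimal. Finally, the proofs use the Markov property of the exponential kernel in one dimension, so other kernels and multivariate inputs remain open.

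# Appendix

Appendix A handles the improper prior, the mixture weight and the noise level. Appendices B and C give upper and lower bounds on marginal likelihoods. Appendix D proves the theorems.

## A Preliminary reductions

The model is equivariant under $y\mapsto(y-g\theta^*)/\lambda^*$ and $s\mapsto s/\lambda^*$, so we take $\theta^*=0$ and $\lambda^*=1$. Thresholds lie in a fixed interval $[0,S]$. Put
$$
u=\delta^*-g\theta,\qquad e_i=y_i-\delta^*(x_i),\qquad \sigma^2=\frac{2\lambda^2}{k\gamma}\ge2\lambda^2,\qquad \beta=\frac{\sqrt2}{4},
$$
and write $u_i=u(x_i)$ and $\delta_i=\delta(x_i)$. Under $P^*$ the $e_i$ are independent standard normal. Under the model,
$$
e_i=\zeta_i\delta_i-u_i+\lambda\xi_i .
$$
The letters $c,C$ denote positive constants independent of $n$. Inequalities are asserted for large $n$.

**Comparison with Brownian motion.** Let $\mathbb W_\sigma$ be the $\sigma$-finite law of $\delta(0)+\sigma B$, where $B$ is standard Brownian motion and $\delta(0)$ has Lebesgue measure as its law. The prior of $\delta$ is a stationary Ornstein–Uhlenbeck process. By the formulas of Girsanov and Itô, its density with respect to $\mathbb W_\sigma$ is
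$$
(2\pi\sigma_\delta^2)^{-1/2}\exp\Big\{\frac1{2\gamma}-\frac{\delta(0)^2+\delta(1)^2}{4\sigma_\delta^2}-\frac1{4\sigma_\delta^2\gamma}\int_0^1\delta^2\Big\}.\tag{2}
$$
This prior is therefore at most a constant times the law of $\delta(0)+\sigma B$ with $\delta(0)\sim\mathcal N(0,2\sigma_\delta^2)$. We write $Q$ for the law of model (1), given $(\theta,\lambda,\alpha,k,\gamma,s)$, with $\delta$ replaced by this Brownian motion.

**Cost of an event.** Let $A$ be an event concerning the parameters, $\delta$ and $\omega$. Let $Z_s(A)$ be the prior integral over $A$ of the likelihood divided by the true density. The integral over the whole space is $Z_s$, so that $\Pi(A\mid Y)=Z_s(A)/Z_s$.

We say that $A=A_n$ *costs at least* $a$ if, for each $a'<a$, there are data events $E_n$ with
$$
P^*(E_n)\to1,\qquad \mathbb E^*[Z_s(A)\mathbf 1_{E_n}]\le\exp(-a'\sqrt n).
$$
Unless a sequence $s_n$ is specified, this must hold uniformly in $s\in[0,S]$ with the same $E_n$. An event is *negligible* if it costs at least $a$ for every $a$. A finite union of events that each cost at least $a$ also costs at least $a$.

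**Lemma 1.** *Suppose that, for each $a'<a$, there are data events $E_n$ with $P^*(E_n)\to1$ and $Q(A\cap E_n)\le\exp(-a'\sqrt n)$, uniformly over parameters with $|\theta|\le n^{1/3}$ and $\lambda\le6$. Then $A$ costs at least $a$.*

*Proof.* By Fubini's theorem, $\mathbb E^*[Z_s(A)\mathbf 1_E]$ is the prior integral of the model probability of $A\cap E$. Define
$$
E^0=\Big\{\sum e_i^2\le2n,\quad \sum(y_i-g(x_i)\theta)^2\ge cn(1+|\theta|^2)\ \text{ for all }\theta\Big\}.
$$
With $P^*$-probability tending to one, the least squares residual sum of squares exceeds $n/2$ and $|Y|^2\le Cn$. Also, $\sum(g(x_i)\theta)^2\ge cn|\theta|^2$ by I. Hence $P^*(E^0)\to1$ for small $c$.

Under the model, $n^{-1/2}|Y-g(X)\theta|/\lambda\le\|\delta\|_\infty/\lambda+|\xi|/\sqrt n$, and the right side has uniformly sub-Gaussian tails. The density of $Y$ is at most $(2\pi\lambda^2)^{-n/2}$, and $E^0$ lies in a ball of radius $\sqrt{2n}$. The model probability of $E^0$ is thus bounded by each of
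$$
C\exp\{-c(1+|\theta|^2)/\lambda^2\}\qquad\text{and}\qquad(3/\lambda)^n .
$$

We integrate against $\lambda^{-d-1}d\theta\,d\lambda$. By the geometric mean of the two bounds, the region $\lambda>6$ contributes at most $C2^{-n/2}$. By the first bound, the part of $\{\lambda\le6\}$ where $|\theta|>n^{1/3}$ or $\lambda<n^{-1/3}$ contributes at most $C\exp(-cn^{2/3})$. The remaining region has prior mass at most $n^C$. Using the event $E_n\cap E^0$ and (2) completes the proof. ∎

The same calculation shows that $Z_s$ and $\int_0^SZ_s\,ds$ are almost surely finite on $E^0$.

**Blocks.** A block $\{j+1,\dots,j+m\}$ of size $m$ is identified with the interval $(j/n,(j+m)/n]$. A bar denotes an average over the block. Its past $\mathcal F$ is generated by $\delta|_{[0,j/n]}$ and $(\omega_i,\xi_i)_{i\le j}$.

We partition the indices into consecutive blocks of equal size, omitting an incomplete last block and any block with $v$ in its interior. *Short* blocks have size $\lfloor\sqrt n\rfloor$. *Long* blocks have size $L\lfloor\sqrt n\rfloor$, where $L$ is a fixed integer. A block is *full* if $\tau_i=1$ for all its indices.

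Suppose that each of $N$ disjoint blocks has an event, determined by the end of that block, whose conditional probability given the past is at most $q\le1$. A union bound over subsets gives
$$
Q(\text{at least }t\text{ of these events occur})\le2^Nq^t.\tag{3}
$$
This also holds conditionally on the past of the first block.

**Lemma 2.** *For every $\eta>0$ there is $t>0$ with the following property, uniformly in $\theta$ and in the block size $m\le\sqrt n$. Apart from blocks of total length at most $\eta$, we have $|u|\ge t|\theta|$ throughout each block in $[0,v]$, and $|u|\ge t$ throughout each block in $(v,1]$.*

*Proof.* Consider the functions $u/|\theta|$ on $[0,v]$, for $\theta\neq0$, and the functions $u/(1+|\theta|)$ on $[v,1]$. Add to the second family its limits $-g\vartheta$ with $|\vartheta|=1$. Both families are uniformly Lipschitz and compact in the supremum norm. By I–III, every member $f$ has a null zero set.

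The map $f\mapsto\mathrm{Leb}\{|f|\le2t\}$ is upper semicontinuous and decreases to zero as $t\downarrow0$. By Dini's theorem, the convergence is uniform. Finally, a block that meets $\{|f|>2t\}$ has $|f|\ge t$ throughout. ∎

**Lemma 3.** *For every $\eta>0$, the events $\{\alpha>\eta\}$, $\{|\lambda-1|>\eta\}$ and $\{\sum(1-\omega_i)>\eta n\}$ are negligible.*

*Proof.* For two laws, let $\varrho$ be the $L^2(\mathcal N(0,1))$ distance between their characteristic functions. Given $t>0$, we claim that there is $\varepsilon>0$ such that
$$
\varrho\big(w\mathcal N(a,\lambda^2)+(1-w)\mathcal N(a',\lambda^2),\ \mathcal N(0,1)\big)\ge4\varepsilon\tag{4}
$$
for $\lambda\le6$, provided that either $|\lambda-1|>\eta$, or $w\ge\eta$ and $|a|\ge t$.

Otherwise, along a sequence of such mixtures, the characteristic functions converge almost everywhere to that of $\mathcal N(0,1)$, so the mixtures converge weakly. The mixing measures are then tight. Any limit $G$ has at most two atoms and satisfies $G*\mathcal N(0,\lambda^2)=\mathcal N(0,1)$. Thus $G$ is normal, hence a point mass at $0$, and $\lambda=1$. This is a contradiction.

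Take $N$ blocks of a fixed size $m$, and put $q=1/(m\varepsilon^2)$. Say that a block passes if the empirical law of its $e_i$ is within $\varepsilon$ of $\mathcal N(0,1)$. For independent variables, the expected squared $\varrho$-distance between the empirical law and the average law is at most $1/m$. Under $P^*$, a block therefore fails with probability at most $q$.

Under $Q$, the oscillations of $u$ and $\delta$ on a block are at most $\varepsilon/2$, except with conditional probability $o(1)$. Given such a path $\delta$, the $e_i$ in the block are independent. Their average law is within $\varepsilon$ of a mixture as in (4), with $a=-u_{j+1}$ and $w=1-(1-\alpha)\bar\tau\ge\alpha$. If $\alpha>\eta$ or $|\lambda-1|>\eta$, a block with $|u|\ge t$ thus passes with conditional probability at most $q/4+o(1)\le q$.

By Lemma 2, we may choose $t$, independently of $m$, so that at least $(1-v)N/2$ blocks have $|u|\ge t$. Let $E_n$ be the event that at most $(1-v)N/4$ blocks fail. For large fixed $m$, we have $P^*(E_n)\to1$, while (3) gives
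$$
Q(E_n)\le(2q^{(1-v)/4})^N\le\exp(-N).
$$
Lemma 1 proves the first two claims. The third follows from the first and Hoeffding's inequality. ∎

In every upper bound below, we may therefore assume that $|\theta|\le n^{1/3}$, and that $\alpha$ and $|\lambda-1|$ are smaller than any fixed positive number. That number is chosen last. In particular $|\lambda-1|\le1/2$, so $\sigma$ lies in a compact subset of $(0,\infty)$ depending only on $\underline k$.

## B Upper bounds on marginal likelihoods

### B.1 Blocks that are not full

A path that oscillates around the threshold could imitate a small discrepancy on average. The arcsine law makes this unlikely.

**Lemma 4.** *Let $z,q>0$ and $\varepsilon\in(0,1)$. There are $K$ and $m_0$, depending only on these numbers and $\underline k$, such that the following holds for small enough $\alpha$. On any block with $m_0\le m\le\sqrt n$ and $\sqrt m|\bar u|\ge K$:*

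*(a) $Q(\sqrt m|\bar e|\le z\text{ and the block is not full}\mid\mathcal F)\le q$;*

*(b) if also $|\bar u|\le(1-\varepsilon)s$, then $Q(\sqrt m|\bar e|\le z\mid\mathcal F)\le q$.*

*Proof.* Let $B$ be a Brownian motion started at $a$, and put $O_m=m^{-1}\sum_{l=1}^m\mathbf 1\{B_{l/m}>0\}$. We first show that
$$
\lim_{\eta\downarrow0}\limsup_{m\to\infty}\ \sup_{a,t}P\big(B\text{ has a zero in }[0,1],\ |O_m-t|\le\eta\big)=0.\tag{5}
$$
For $a\neq0$, the first zero $T$ has density at most $1/x$ at $x$. Hence $P(1-h<T\le1)\le2h$ for $h\le1/2$ and every $a$. Given $T\le1-h$, the occupation time $O_\infty=\int_0^1\mathbf 1\{B_x>0\}dx$ is a constant plus $1-T$ times an arcsine variable. It lies within $2\eta$ of $t$ with probability at most $C\sqrt{\eta/h}$. Finally, $B_x$ and $B_{\lceil mx\rceil/m}$ have different signs with probability at most $C(mx)^{-1/2}$, so $E|O_m-O_\infty|\le Cm^{-1/2}$. This proves (5).

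Choose $\eta\le\varepsilon$ and $m_0$ so that the supremum in (5) is at most $q/4$ for $m\ge m_0$. Let $H$ be the event that, on the block,
$$
\operatorname{osc}\delta\le K_1/\sqrt m,\qquad |\lambda\bar\xi|\le K_1/\sqrt m,\qquad 1-\bar\omega\le\eta/4.\tag{6}
$$
Since $m/n\le1/m$, we have $Q(H^c\mid\mathcal F)\le q/2$ for large $K_1\ge z$ and small $\alpha$. On $H\cap\{\sqrt m|\bar e|\le z\}$,
$$
|\overline{\zeta\delta}-\bar u|\le2K_1/\sqrt m.\tag{7}
$$

Take $K>4K_1$. By (7), some $\tau_i$ equals one. If the block is not full, the path therefore meets $s$ or $-s$. Then $|\delta|\le s+K_1/\sqrt m$ throughout, and (7) gives $s\sqrt m\ge K-3K_1>K_1$.

Suppose that the path meets $s$. Then $\tau_i=\mathbf 1\{\delta_i>s\}$ on the block, and $|\overline{\zeta\delta}-s\bar\tau|\le K_1/\sqrt m+\eta s/4$. For large $K$, it follows that
$$
|\bar\tau-\bar u/s|\le\frac\eta4+\frac{3K_1}{K-3K_1}\le\eta .
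$$
By (5) and Brownian scaling, this has conditional probability at most $q/4$. The level $-s$ is symmetric, which proves (a).

For (b), it remains to consider a full block on which $H$ and (7) hold. Since $s\sqrt m\ge K$, all its $\delta_i$ have the same sign, so $|\overline{\zeta\delta}|\ge(1-\eta/4)s$. But (7) gives $|\overline{\zeta\delta}|\le(1-\varepsilon+2K_1/K)s$. These inequalities are incompatible when $K>4K_1/\varepsilon$. ∎

**Lemma 5.** *Let $\eta,R>0$.*

*(a) The event that more than $\eta\sqrt n$ short blocks in $(v,1]$ are not full is negligible.*

*(b) For large $M$, the event that $|\theta|>Mn^{-1/4}$ and more than $\eta\sqrt n$ short blocks in $[0,1]$ are not full costs at least $R$.*

*Proof.* Let $E_n$ be the event that at most $\eta\sqrt n/3$ short blocks have $\sqrt m|\bar e|>z$. For large $z$, we have $P^*(E_n)\to1$. Choose $q$ with $4q^{\eta/3}\le\exp(-R)$, and take $K$ from Lemma 4.

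By Lemma 2, all but $\eta\sqrt n/3$ of the blocks concerned have $\sqrt m|\bar u|\ge K$, provided in case (b) that $M$ is large. On $E_n$, the event in question therefore requires at least $\eta\sqrt n/3$ occurrences of the event in Lemma 4(a). There are at most $2\sqrt n$ blocks, so (3) gives the bound $\exp(-R\sqrt n)$. In case (a), $R$ is arbitrary. ∎

### B.2 The cost of full blocks

Let $\Gamma=\frac2n(\min(l,l'))_{l,l'\le m}$ and $\Sigma=\Gamma(I+\Gamma)^{-1}$. The eigenvalues of $\Gamma$ are $1/(2n\sin^2t_l)$, where $t_l=(2l-1)\pi/(4m+2)$ for $1\le l\le m$. This classical diagonalization is also used by Sniekers and van der Vaart (2015). As $n\to\infty$ and $m/\sqrt n\to\infty$,
$$
\log\det(I+\Gamma)\sim4\beta\,m/\sqrt n,\qquad \operatorname{tr}\Sigma\sim2\beta\,m/\sqrt n.\tag{8}
$$
To see this, put $w=\sqrt{2n}\,t$. After division by $\sqrt2\,m/(\pi\sqrt n)$, the two sums over eigenvalues are Riemann sums converging to
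$$
\int_0^\infty\log(1+w^{-2})\,dw=\pi\qquad\text{and}\qquad\int_0^\infty\frac{dw}{1+w^2}=\frac\pi2 .
$$
Monotonicity of the integrands and the bound $\sin t\ge2t/\pi$ justify the limits.

**Lemma 6.**

*(a) Let $A$ depend only on the parameters and on $\delta|_{[0,v]}$. If $Q(A)\le\exp(-a\sqrt n)$ whenever $|\lambda-1|$ is small enough, then $A$ costs at least $a+\beta(1-v)$.*

*(b) For every $\varepsilon>0$ there is $M$ such that $\{|\theta|>Mn^{-1/4}\}$ costs at least $\beta-\varepsilon$.*

*Proof.* Fix a small $\varepsilon>0$, and write $|x|_\Sigma^2=x^\top\Sigma x$. Say that a long block passes if its vector $e$ satisfies $|e|_\Sigma^2\le\operatorname{tr}\Sigma+\varepsilon L$. Under $P^*$, the variance of $|e|^2_\Sigma$ is at most $2\operatorname{tr}\Sigma$. By (8), for large $L$ a block fails with $P^*$-probability at most $\varepsilon/2$, and
$$
\tfrac12\{\log\det(I+\Gamma)-\operatorname{tr}\Sigma\}\ge(\beta-\varepsilon)L .
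$$
We claim that, for small $\alpha$ and $|\lambda-1|$,
$$
Q(\text{the block is full and passes}\mid\mathcal F)\le2\exp\{-(\beta-2\varepsilon)L\}.\tag{9}
$$

On a full block, $e$ equals $e'=\omega\delta-u+\lambda\xi$, with products taken coordinatewise. Let $V\sim\mathcal N(0,\Gamma)$ be independent of $\omega$ and $\xi$. Given $\mathcal F$ and $\omega$, the vector $e'$ is Gaussian. Its covariance dominates that of $\lambda(\omega V+\xi)$, because $\sigma^2\ge2\lambda^2$.

By Anderson's (1955) inequality, centering a Gaussian vector and reducing its covariance can only increase the probability of a symmetric convex set. The left side of (9) is thus at most
$$
P\big(\lambda^2|\omega V+\xi|_\Sigma^2\le\operatorname{tr}\Sigma+\varepsilon L\big).
$$
Now $E|(1-\omega)V|^2_\Sigma\le\alpha\operatorname{tr}\Gamma\le2\alpha L^2$. For small $\alpha$ and $|\lambda-1|$, the triangle and Markov inequalities bound the last probability by
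$$
\exp(-\beta L)+P\big(|V+\xi|_\Sigma^2\le\operatorname{tr}\Sigma+2\varepsilon L\big).
$$
Since $E\exp(-\frac12|V+\xi|_\Sigma^2)=\det(I+\Gamma)^{-1/2}$, the second term is at most $\exp\{-(\beta-2\varepsilon)L\}$. This proves (9).

Let $J=(v,1]$ in case (a) and $J=[0,1]$ in case (b). It contains $N\sim|J|\sqrt n/L$ long blocks. Let $E_n$ be the event that at most $\varepsilon N$ of them fail, so that $P^*(E_n)\to1$.

Apply Lemma 5 with $\eta=\varepsilon|J|/(2L)$. After discarding an event of arbitrarily large cost, with $M$ large in case (b), at most $\varepsilon N$ of these blocks are not full. At least $(1-2\varepsilon)N$ blocks are then full and pass. By (3) and (9), this has probability at most
$$
4^N\exp\{-(\beta-2\varepsilon)(1-2\varepsilon)LN\},
$$
conditionally on the past of the first block. In case (a), $A$ belongs to that past. Taking $\varepsilon$ small and $L$ large proves both claims. ∎

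### B.3 The region where the code is exact

**Lemma 7.** *In the following statements, only indices with $x_i\le v$ are counted.*

*(a) Given $\eta,M,R>0$, there is $K$ such that the following event costs at least $R$: $|\theta|\le Mn^{-1/4}$, and more than $\eta n$ indices have both $\tau_i=1$ and $|\delta_i|>Kn^{-1/4}$.*

*(b) Given $\eta,K>0$, the event that more than $\eta n$ indices have $|\delta_i|\le Kn^{-1/4}$ costs at least $\beta(1-v)+a_\eta(K)$. Here $a_\eta(K)>0$, and $a_\eta(K)\to\infty$ as $K\to0$.*

*(c) Suppose that $n^{1/4}s_n\to c_*\in(0,\infty)$. For every $\varepsilon>0$ there is $\eta>0$ such that the event that at most $\eta n$ indices have $\tau_i=1$ costs at least $\beta(1-v)+v\pi^2/(4c_*^2)-\varepsilon$.*

*Proof.* Let $N$ be the number of blocks in $[0,v]$. In (a) and (b), call a block heavy if a proportion at least $\eta/2$ of its indices have the stated property. If more than $\eta n$ indices have it, then at least $\eta N/3$ blocks are heavy.

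(a) Use short blocks. Let $E_n$ be the event that at most $\eta N/6$ of them have $\sqrt m|\bar e|>z$, with $z$ so large that $P^*(E_n)\to1$. Given $q>0$, choose $K_1$ so that the event $H$ in (6) has conditional probability at least $1-q$ for small $\alpha$.

For large $K$, the path has constant sign on any heavy block where $H$ holds. On such a block,
$$
\sqrt m|\bar e|\ge\eta K/8-CM-K_1>z .
$$
On $E_n$, the event in (a) therefore forces $H$ to fail on at least $\eta N/6$ blocks. By (3), this has probability at most $(2q^{\eta/6})^N$. Since $N\sim v\sqrt n$ and $q$ is arbitrary, (a) follows.

(b) Use long blocks. At the $l$-th index of a block, the conditional probability that $|\delta_i|\le Kn^{-1/4}$ is at most $CKn^{1/4}/\sqrt l$. By Markov's inequality, the block is heavy with conditional probability at most $q=CK/(\eta\sqrt L)$.

For $q\le1$, (3) bounds the probability of the event by $(2q^{\eta/3})^N$, where $N\sim v\sqrt n/L$. For any fixed $K$, a large $L$ gives a positive exponent. As $K\to0$, the choice $L=1$ gives an exponent tending to infinity. Now apply Lemma 6(a).

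(c) Use long blocks, with $L$ large. We claim that, for small $\eta'$ and $|\lambda-1|$,
$$
Q(\bar\tau\le\eta'\mid\mathcal F)\le2\exp\{-\pi^2L/(4c_*^2)\}.\tag{10}
$$
On a block, the values $n^{1/4}\delta_i$ have the conditional law of $a+\sigma B_{l/\sqrt n}$, $l\le m$, for some starting point $a$. If (10) were false, it would fail along a sequence with $n\to\infty$, $\eta'\to0$, $a\to a_\infty\in[-\infty,\infty]$ and $\sigma\to\sigma_\infty\ge\sqrt2$.

Realize all these events with one Brownian motion. By continuity, their upper limit is contained in $\{\sup_{t\le L}|a_\infty+\sigma_\infty B_t|\le c_*\}$. Anderson's inequality and the classical bound
$$
P\Big(\sup_{t\le L}|B_t|\le b\Big)\le\frac4\pi\exp\{-\pi^2L/(8b^2)\}
$$
show that this event has probability at most $\frac4\pi\exp\{-\pi^2L/(4c_*^2)\}$. This contradicts the reverse Fatou lemma, so (10) holds.

Take $\eta=\varepsilon'\eta'$. On the event in (c), at most $\varepsilon'n/m$ blocks have $\bar\tau>\eta'$. By (3), its probability is at most
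$$
4^N\exp\Big\{-\frac{\pi^2L}{4c_*^2}\Big(N-\frac{\varepsilon'n}{m}\Big)\Big\}.
$$
Take $L$ large and $\varepsilon'$ small, and apply Lemma 6(a). ∎

### B.4 Discrepancies below the threshold

**Lemma 8.**

*(a) There is $c_0>0$, depending only on $\underline k$, with the following property. If $s_n\to0$ and $\liminf\sqrt nD_-(s_n)>a>0$, then $\{|\theta|\le Mn^{-1/4}\}$ costs at least $c_0a$, for every $M$.*

*(b) If $s_n\to s>0$, then $\{\min|u|<s-\varepsilon\}$ is negligible for every $\varepsilon\in(0,s)$.*

*Proof.* We use Lemma 4(b) with $z=2$ and $2\sqrt q=\exp(-1)$. Consider $N$ blocks to which it applies. By (3), the $Q$-probability that at least half of them have $\sqrt m|\bar e|\le2$ is at most $\exp(-N)$. By Hoeffding's inequality, the $P^*$-probability of the same event is at least $1-\exp(-cN)$.

(a) Let $K$ be given by Lemma 4 with $\varepsilon=1/5$. The measure of $\{s_n/4\le\delta^*\le3s_n/4\}$ tends to zero, so the hypothesis implies $n^{1/4}s_n\to\infty$. Thus $m=\lceil(5K/s_n)^2\rceil$ lies between $m_0$ and $\sqrt n$. The number of blocks meeting this set satisfies
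$$
N\ge\frac{nD_-(s_n)}{ms_n^2}-2\ge\frac{a\sqrt n}{26K^2}.
$$
These blocks do not depend on $\theta$. On them $s_n/5\le u\le4s_n/5$, because $m/n+|\theta|=o(s_n)$. Lemma 4(b) therefore applies, and we may take $c_0=1/(26K^2)$.

(b) Since $\delta^*$ is not in the span of $g$, we have $d_0=\inf_\theta\|u\|_\infty>0$. Put $t=\frac12\min(d_0,s-\varepsilon)$. If $\min|u|<s-\varepsilon$, then by continuity $|u|$ takes a value in $[2t,s-\varepsilon]$. The Lipschitz constant of $u$ is at most $Cn^{1/3}$. Hence, on an interval of length $cn^{-1/3}$,
$$
t\le|u|\le s-\varepsilon/2\le\{1-\varepsilon/(4s)\}s_n .
$$
For large fixed $m$, this interval contains $N=\lfloor n^{3/5}\rfloor$ consecutive blocks to which Lemma 4(b) applies.

Let $E_n$ be the event that, in every run of $N$ consecutive blocks, at least half have $\sqrt m|\bar e|\le2$. A union bound gives $P^*(E_n)\to1$, while $Q(E_n)\le\exp(-N)$. ∎

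## C Lower bounds on marginal likelihoods

For $K>0$ and $t\ge0$, define
$$
\Psi(K,t)=\frac{\pi^2}{4K^2}+\frac1K\int_{\min(t,K)}^Kw^2\cos^2\Big(\frac{\pi w}{2K}\Big)dw .
$$

**Lemma 9.** *Fix $\varepsilon,K,\Lambda>0$. The $P^*$-probability of each inequality below tends to one, uniformly over the stated thresholds.*

*(a) For $s\in[0,S]$, $\ Z_s\ge\exp\{-(\beta+\varepsilon)\sqrt n\}$.*

*(b) For $s\in[0,S]$ with $\sqrt nD(s)\le\Lambda$,*
$$
Z_s\ge\exp\big\{-\big[\beta(1-v)+v\Psi(K,n^{1/4}s)+\Lambda/2+\varepsilon\big]\sqrt n\big\}.
$$

*Proof.* **Fixing the parameters.** For a fixed $\theta^\circ$, restrict the integral to
$$
|\theta-\theta^\circ|\le1/n,\qquad1\le\lambda\le1+1/n,\qquad\alpha\le1/n,\qquad k,\gamma\ge1-1/n,\qquad\omega\equiv1 .
$$
This set has prior mass at least $n^{-C}$. Restrict also to $\max_{0\le i\le n}|\delta_i|\le C_1$, for a large constant $C_1$.

Given these values of $\delta$, the intervening Brownian bridges stay bounded by $C_1+1$ with probability at least $1/2$. The density (2) is then bounded below. Since $2\le\sigma^2\le2+C/n$, the joint density of the increments is at least a constant times their density for $\sigma^2=2$. On $\{\sum e_i^2\le2n\}$, replacing $(\theta,\lambda)$ by $(\theta^\circ,1)$ changes the log-likelihood by $O(1)$.

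With $\mathbb W=\mathbb W_{\sqrt2}$, $u=\delta^*-g\theta^\circ$ and $\Delta_i=\tau_i\delta_i-u_i$, we obtain
$$
Z_s\ge n^{-C}\int_{\max|\delta_i|\le C_1}\exp\Big\{\sum_i(e_i\Delta_i-\tfrac12\Delta_i^2)\Big\}\,d\mathbb W(\delta).\tag{11}
$$

**A Gaussian estimate.** Put $b=Kn^{-1/4}$ and fix $\rho>0$. Let $x^\circ=j/n$ be bounded away from $1$. Start the Brownian motion at $\delta(x^\circ)=u_j+a$, and put $U_l=\delta_{j+l}-u_{j+l}$ for $1\le l\le m=n-j$. With $e=(e_{j+l})_{l\le m}$, we claim that
$$
\inf_{|a|\le b}\log E\Big[\exp\big(e^\top U-\tfrac12|U|^2\big);\ \max_l|U_l|\le\rho\Big]\ge-\beta(1-x^\circ)\sqrt n-o_{P^*}(\sqrt n).\tag{12}
$$

We have $U\sim\mathcal N(-h,\Gamma)$, where $h_l=u_{j+l}-u_j-a$. Split $h=h^{(1)}+h^{(2)}$, with $h^{(1)}_l=-a(1-l/\sqrt n)_+$ and $h^{(2)}_0=0$. Uniformly in $a$,
$$
|h^{(1)}|^2\le C,\qquad h^{(2)\top}\Gamma^{-1}h^{(2)}=\frac n2\sum_l\big(h^{(2)}_l-h^{(2)}_{l-1}\big)^2\le C.\tag{13}
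$$
In particular, $h^\top(I+\Gamma)^{-1}h\le C$. Without the restriction on $U$, the logarithm in (12) equals
$$
-\tfrac12\log\det(I+\Gamma)+\tfrac12e^\top\Sigma e-e^\top(I+\Gamma)^{-1}h-\tfrac12h^\top(I+\Gamma)^{-1}h .
$$
The last two terms are $O_{P^*}(1)$ uniformly in $a$, because $h$ is affine in $a$. Also $e^\top\Sigma e=\operatorname{tr}\Sigma+O_{P^*}(n^{1/4})$. By (8), the whole expression is $-\beta(1-x^\circ)\sqrt n+o_{P^*}(\sqrt n)$.

It remains to check the restriction under the exponentially tilted law of $U$, which is $\mathcal N(\Sigma e-(I+\Gamma)^{-1}h,\Sigma)$. The entry $\Sigma_{ll}$ is the smallest mean squared error for estimating the $l$-th coordinate of a $\mathcal N(0,\Gamma)$ vector observed in standard Gaussian noise. Averaging $\lfloor\sqrt n\rfloor$ neighboring observations shows that $\Sigma_{ll}\le Cn^{-1/2}$.

Since $\Sigma^2\preceq\Sigma$, both $\Sigma e$ and a $\mathcal N(0,\Sigma)$ vector have maximum norm $O_P(n^{-1/4}\sqrt{\log n})$. Finally,
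$$
(I+\Gamma)^{-1}h=h^{(1)}-\Sigma h^{(1)}+\Sigma\Gamma^{-1}h^{(2)} .
$$
This vector has maximum norm $O(n^{-1/4})$, by (13), the inequality $|(\Sigma x)_l|^2\le\Sigma_{ll}\,x^\top\Sigma x$, and the bounds $\Sigma\preceq I$ and $\Sigma\preceq\Gamma$. The restriction thus has tilted probability $1-o_{P^*}(1)$, uniformly in $a$. This proves (12).

**Proof of (a).** By I, we may choose $g\theta^\circ\equiv-(S+1)$, so that $u\ge S+1$. Apply (12) with $j=0$ and $\rho=1/2$. On its event every $\tau_i$ equals one, so $\Delta=U$. Integrating over $|a|\le b$ in (11) gives (a).

**Proof of (b).** Take $\theta^\circ=0$. The function $D$ is nondecreasing and positive on $(0,\infty)$, so the thresholds concerned tend to zero uniformly. Fix a small $\eta>0$, and put
$$
j=\lceil n(v+\eta)\rceil,\qquad x^\circ=j/n,\qquad \rho=\tfrac12\min_{[v+\eta,1]}\delta^* .
$$
Eventually $s+b<\rho$. On $[0,x^\circ]$, consider paths $\delta=f+w$ with $\|w\|_\infty<b$, where
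$$
f=\min\{2\delta^*,\ \max(\delta^*,s+b)\}.
$$
The function $f$ has a bounded Lipschitz constant, vanishes on $[0,v]$, and equals $\delta^*$ at $x^\circ$. For these paths and $i\le j$,
$$
|\Delta_i|\le d_i+2b,\qquad\text{where }d_i=\min\{\delta^*(x_i),(s-\delta^*(x_i))_+\}.\tag{14}
$$
Indeed, if $\delta^*(x_i)\ge(s+b)/2$, then $\tau_i=1$ and $|\Delta_i|\le(s-\delta^*(x_i))_++2b=d_i+2b$. Otherwise $f(x_i)=2\delta^*(x_i)$, and either value of $\tau_i$ gives $|\Delta_i|\le\delta^*(x_i)+b\le d_i+2b$.

Give $w$ the law of the stationary Brownian taboo process (Knight, 1969). Its density with respect to $\mathbb W$ on $[0,x^\circ]$ is
$$
\frac1b\cos\Big(\frac{\pi w(0)}{2b}\Big)\cos\Big(\frac{\pi w(x^\circ)}{2b}\Big)\exp\Big(\frac{\pi^2x^\circ}{4b^2}\Big)\mathbf 1\{\|w\|_\infty<b\}.
$$
The cosine is a Dirichlet eigenfunction of the generator $d^2/dw^2$ on $(-b,b)$, with eigenvalue $-\pi^2/(4b^2)$. Hence this is a probability law, and each $w(x)$ has density $b^{-1}\cos^2(\pi w/(2b))$.

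Let $\mathbb T$ be the law of $f+w$. In the Cameron–Martin formula, the term $\int f'dw$ has mean zero by the symmetry $w\mapsto-w$. Therefore
$$
E_{\mathbb T}\log\frac{d\mathbb T}{d\mathbb W}\le\frac{\pi^2x^\circ}{4b^2}+\log\frac1b+\frac14\int f'^2=\frac{\pi^2x^\circ}{4K^2}\sqrt n+O(\log n).\tag{15}
$$
On $[0,v]$ we have $\Delta_i=w(x_i)\mathbf 1\{|w(x_i)|>s\}$. On $(v,x^\circ]$ we use (14) and $\sum d_i^2\le nD(s)+C$. Together these give
$$
\frac1{2\sqrt n}\sum_{i\le j}E_{\mathbb T}\Delta_i^2\le v\Big\{\Psi(K,n^{1/4}s)-\frac{\pi^2}{4K^2}\Big\}+\frac12\big(\sqrt\Lambda+2K\sqrt\eta\big)^2+o(1).\tag{16}
$$
In particular, $\sum_{i\le j}e_iE_{\mathbb T}\Delta_i$ is centered normal with variance $O(\sqrt n)$, uniformly in $s$.

In (11), first integrate over the path after $x^\circ$ using (12), on whose event $\tau_i=1$ for all $i>j$. Then apply Jensen's inequality under $\mathbb T$ to the path before $x^\circ$. By (15) and (16),
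$$
-\frac{\log Z_s}{\sqrt n}\le\beta(1-v)+v\Psi(K,n^{1/4}s)+\frac{\pi^2\eta}{4K^2}+\frac12\big(\sqrt\Lambda+2K\sqrt\eta\big)^2+o_{P^*}(1).
$$
Choosing $\eta$ small proves (b). ∎

## D Proofs of the theorems

Suppose that $A$ costs at least $a$, and that $Z_s\ge\exp(-a'\sqrt n)$ with probability tending to one, for some $a'<a$. Markov's inequality then gives $\Pi(A\mid Y)\to0$. By Lemma 9(a), this applies to every event that costs more than $\beta$. All arguments remain valid along subsequences.

**Proof of Theorem 1.** Lemmas 3 and 5(a) give $\alpha\rightsquigarrow0$ and $\mathrm{FN}\rightsquigarrow0$. Lemma 3 also gives $n^{-1}\sum|\zeta_i-\tau_i|\rightsquigarrow0$, so we may compute $\mathrm{FP}$ with $\tau_i$ in place of $\zeta_i$.

*Part 1.* For every $K>0$, eventually $\tau_i=0$ implies $|\delta_i|\le Kn^{-1/4}$. Apply Lemma 7(b), with $K$ so small that $a_\eta(K)>\beta$.

*Part 2.* We have
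$$
\sqrt nD(s_n)\le\sqrt n\,s_n^2\,\mathrm{Leb}\{0<\delta^*<s_n\}\to0.\tag{17}
$$
For $K=c_*+h$ with $h\downarrow0$, the integral in $\Psi(K,c_*)$ is $O(h^3)$, while the first term decreases linearly in $h$. Hence $\Psi(K,c_*)<\pi^2/(4c_*^2)$ for some $K$. For small $\Lambda$ and $\varepsilon$, the exponent in Lemma 9(b) is then strictly below the cost in Lemma 7(c).

*Part 3.* Choose $\Lambda$ with $\limsup\sqrt nD(s_n)<\Lambda<v/\sqrt2=2\beta v$. For each $K$, eventually $\Psi(K,n^{1/4}s_n)=\pi^2/(4K^2)$. With $K$ large, Lemma 9(b) gives $Z_{s_n}\ge\exp(-a'\sqrt n)$ for some $a'<\beta$.

By Lemma 6(b), $\Pi(|\theta|>Mn^{-1/4}\mid Y)\to0$ for some $M$. For every $K'$, eventually $\tau_i=1$ implies $|\delta_i|>K'n^{-1/4}$. Lemma 7(a) with $R>\beta$ now gives $\mathrm{FP}\rightsquigarrow0$.

*Parts 4 and 5.* Put $C_0=\beta/c_0$. In part 4, Lemma 8(a) gives $\Pi(|\theta|\le Mn^{-1/4}\mid Y)\to0$ for every $M$. In part 5, Lemma 8(b) gives the displayed assertion of the theorem. Since $|u(0)|\le C|\theta|$, it also gives the same conclusion about $\theta$. In both cases, Lemma 5(b) with $R>\beta$ gives $\mathrm{FP}\rightsquigarrow1$. ∎

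**Proof of Corollary 1.** Both $D(s)$ and $D_-(s)$ are of order $s^{2+1/\kappa}$ as $s\to0$. Sufficiency follows from Theorem 1(3). If either necessary condition fails, with $c_2$ large, then some subsequence satisfies part 1, 2, 4 or 5 of that theorem. ∎

**Proof of Theorem 2.** We first construct a family of smooth discrepancies. Let $(\ell_j)_{j\ge1}$ be strictly decreasing, with $0<\ell_j\le2^{-j^2}$. Put $v_j=v+(1-v)2^{-j}$ and
$$
\chi(t)=\frac{\exp(-1/t)}{\exp(-1/t)+\exp(-1/(1-t))},\qquad0<t<1 .
$$
Let $\phi=0$ on $[0,v]$. On the left half of $[v_j,v_{j-1}]$, let $\phi$ rise from $\ell_{j+1}$ to $\ell_j$ as an affinely rescaled copy of $\chi$. On the right half, let $\phi=\ell_j$.

The $p$-th derivative of $\phi$ on this interval is $O(2^{jp-j^2})$, so $\phi\in C^\infty[0,1]$. Set $\delta^*(x)=\exp(x/10)\phi(x)$, which satisfies II.

To check III, suppose that $\delta^*$ agrees with a nonzero polynomial $P$ on a set of positive measure. By analyticity, they agree on one of the half-intervals. All derivatives of positive order of $\exp(-x/10)P(x)$ then vanish at an endpoint. This analytic function would be a positive constant, which is impossible.

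If $n^{1/4}s_n$ has a bounded subsequence, or if $s_n\not\to0$, any such $\delta^*$ works by part 1, 2 or 5 of Theorem 1. Otherwise, choose $n_1<n_2<\cdots$ so that $\ell_j=s_{n_j}/2$ satisfies the conditions above and $\sqrt{n_j}\,s_{n_j}^2\ge4^j$. On the right half of $[v_j,v_{j-1}]$, we have $s_{n_j}/2\le\delta^*\le3s_{n_j}/4$. Therefore
$$
\sqrt{n_j}\,D_-(s_{n_j})\ge(1-v)2^{j-1}\to\infty .
$$
By Theorem 1(4), $\mathrm{FP}\rightsquigarrow1$ along $(n_j)$. ∎

**Proof of Theorem 3.** The posterior is now $\Pi(A\mid Y)=\int_0^SZ_s(A)\,ds\big/\int_0^SZ_s\,ds$. Fix $\varepsilon>0$, and choose $K$ with $v\pi^2/(4K^2)<\varepsilon$. As in (17), $\sqrt nD(s)\to0$ uniformly over $s\in[Kn^{-1/4},2Kn^{-1/4}]$. Lemma 9(b) gives
$$
Z_s\ge\exp\{-(\beta(1-v)+3\varepsilon)\sqrt n\}
$$
with probability tending to one, uniformly over these $s$. By Fubini's theorem and Markov's inequality, with probability tending to one the bound holds on at least half of this interval. Hence
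$$
\int_0^SZ_s\,ds\ge\exp\{-(\beta(1-v)+4\varepsilon)\sqrt n\}.
$$
Since $\varepsilon$ is arbitrary, every event that costs more than $\beta(1-v)$, uniformly in $s$, has vanishing posterior probability.

Lemmas 3 and 5(a) now give $\mathrm{FN}\rightsquigarrow0$. Lemma 6(b) gives $M$ such that $\Pi(|\theta|>Mn^{-1/4}\mid Y)\to0$. Given $\eta>0$, take $K'$ from Lemma 7(a) with this $M$ and $R>\beta$.

With posterior probability tending to one, at most $\eta n$ indices in $[0,v]$ have both $\tau_i=1$ and $|\delta_i|>K'n^{-1/4}$. By Lemma 7(b), at most $\eta n$ have $|\delta_i|\le K'n^{-1/4}$. Thus at most $2\eta n$ observations in $[0,v]$ are flagged. Since $\eta$ is arbitrary, $\mathrm{FP}\rightsquigarrow0$. ∎
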